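# Learning Without the Markov Assumption via the Lambda Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

The λ-discrepancy tests a state representation by comparing its temporal difference (TD) values with its Monte Carlo values. Disagreement shows that the representation is not Markovian. But what has an agent gained when the two agree? We prove that agreement can replace the Markov assumption in efficient reinforcement learning. Take any episodic environment with finitely many time-stamped observations, however large its hidden state. If TD(0) and TD(1) agree for all policies, then polynomially many episodes and arithmetic operations suffice to learn an MDP that predicts the return of every memoryless policy, and hence to find a near-optimal one. If they agree approximately, the error grows by at most a polynomial multiple of the discrepancy. We assume no realizability, coverage, observability, or simulator. The result even covers environments in which no function of the observations has zero average Bellman error under all policies. We also show that 0 and 1 are the only pair of λ values for which such a guarantee holds, that the time stamps cannot be dropped, and that polynomial amplification of the discrepancy is unavoidable.

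## 1 Introduction

An agent whose observations are Markovian can learn to act well from a polynomial amount of experience. An agent whose observations are arbitrary cannot, even if it only seeks the best memoryless policy (Krishnamurthy et al., 2016). Most guarantees between these extremes assume that the observation preserves something about the full history, such as the distribution of the next observation or the expected return. They compare the agent's representation with the very object it was built to discard.

Allen et al. (2024) proposed a criterion that stays inside the representation. Their *λ-discrepancy* is the distance between two TD(λ) fixed points, both functions of the observation and action alone. They proved that it vanishes in every Markov decision process (MDP). They also proved that in a partially observable MDP (POMDP), it is either zero for all policies or non-zero for almost all of them. They then trained recurrent agents to reduce it.

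That theory explains what a non-zero discrepancy means. Training, however, aims at zero, and zero is harder to interpret. Allen et al. observed that errors caused by aliasing can cancel, so that a representation passes the test without being Markovian. It was not known whether passing the test makes learning any easier.

We show that it does. Our contributions are as follows.

1. We characterize zero discrepancy. It implies that the MDP fitted to the data of *any* fully exploratory memoryless policy gives the correct return of *every* memoryless policy (Theorem 1).
2. Our main result is an algorithm that learns such an MDP from polynomially many episodes, with error controlled by the discrepancy (Theorem 2). Given a list of candidate memory functions, it competes with the best policy on any candidate whose discrepancy is small (Corollary 1).
3. We determine which TD parameters suffice. Agreement of TD($\lambda_1$) and TD($\lambda_2$) implies polynomial learnability if and only if $\{\lambda_1,\lambda_2\}=\{0,1\}$ (Theorem 3). We also show that the time stamps and a polynomial error factor are needed (Theorem 4).

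The main difficulty is exploration. A small discrepancy constrains values, but the fitted model can still be wrong about which observations a policy will visit. Our algorithm puts these failures to use. When two successive models disagree sharply about how to reach an observation, we prove that the action taken there cannot matter much. The agent can then fix its behavior at that observation permanently.

## 2 Background

**Environments.** An episode has $H$ steps. At step $t$ the agent sees $\omega_t\in\Omega_t$, takes $a_t\in\mathcal A$, and receives $r_t$. The first observation has distribution $p$. The distribution of $(r_t,\omega_{t+1})$ may depend arbitrarily on the whole history, so every episodic POMDP is included. We normalize rewards so that $\sum_t|r_t|\le1$, and write $g_t=\sum_{u\ge t}r_u$.

The sets $\Omega_t$ and $\mathcal A$ are finite and known. The $\Omega_t$ are disjoint, which means that observations carry a time stamp. Put

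$$\Omega=\bigcup_t\Omega_t,\qquad X_t=\Omega_t\times\mathcal A,\qquad x_t=(\omega_t,a_t),\qquad N=|\Omega||\mathcal A|.$$

An agent with a fixed finite memory function fits this model: its observation is the pair formed by the raw observation and the memory state.

**Policies.** A *policy* is a map $\pi:\Omega\to\Delta\mathcal A$. Its return is $J(\pi)=\mathbb E_\pi[g_1]$, and $J^*=\max_\pi J(\pi)$. We write $d_\pi(\omega)$ and $d_\pi(x)$ for visitation probabilities. A policy has *full support* if it gives every action positive probability at every observation. All such policies visit the same pairs $x$, which we call *reachable*.

The *effective MDP* $M_\mu$ of a full-support policy $\mu$ has states $\Omega$, initial distribution $p$, and

$$T_\mu(\omega'\mid x)=\Pr\nolimits_\mu(\omega_{t+1}=\omega'\mid x_t=x),\qquad R_\mu(x)=\mathbb E_\mu[r_t\mid x_t=x].$$

Let $J_\mu(\pi)$ be the return of $\pi$ in $M_\mu$.

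**Value functions.** For a full-support policy $\pi$, the TD(λ) fixed point (Sutton, 1988) is defined backwards in time on reachable pairs by

$$Q^\lambda_\pi(x)=\mathbb E_\pi[g_t^\lambda\mid x_t=x],\qquad g^\lambda_t=r_t+(1-\lambda)V_\pi^\lambda(\omega_{t+1})+\lambda g^\lambda_{t+1}. \tag{1}$$

Here $V^\lambda_\pi(\omega)=\sum_a\pi(a\mid\omega)Q^\lambda_\pi(\omega,a)$, and all values beyond step $H$ are zero. Thus $Q^1_\pi$ is the Monte Carlo value, while $Q^0_\pi$ is the action-value function of $\pi$ in $M_\pi$.

**Definition 1.** The *λ-discrepancy of the environment* is

$$\Lambda=\sup_\pi\ \max_t\ \mathbb E_\pi\big|Q^0_\pi(x_t)-Q^1_\pi(x_t)\big|,$$

where $\pi$ ranges over full-support policies. Define $\Lambda_\infty$ in the same way, with the expectation replaced by a maximum over reachable pairs.

The on-policy mean absolute difference is at most the root-mean-square difference. Our guarantees in terms of $\Lambda$ therefore also apply to the squared loss used in training.

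The difference $Q^0_\pi-Q^1_\pi$ is a rational function of $\pi$. So, as in Theorem 1 of Allen et al. (2024), either $\Lambda=0$ or almost every policy has a non-zero discrepancy. The environments with $\Lambda=0$ are exactly those that pass their test.

## 3 Interpreting a Zero λ-Discrepancy

We begin with an example in which TD is always right, although its model loses track of the only action that matters.

**The Coincidence environment.** Let $H=3$ and $\mathcal A=\{-1,+1\}$. The first observation is blank, and only the first action $a$ has any effect. The environment draws a fair sign $s$ and, independently, one row of the table. The first two rewards are zero.

| Probability | $\omega_2$ | $\omega_3$ | $r_3$ |
|---|---|---|---|
| $1/2$ | $s$ | $s$ | $s$ |
| $1/4$ | $a$ | red | $0$ |
| $1/4$ | $s$ | blue | $a/2$ |

Let $\theta=\mathbb E_\pi[a]$. Under both TD and Monte Carlo, the last observations $s$, red and blue have values $s$, $0$ and $\theta/2$. For $c=\pm1$,

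$$\Pr(\omega_2=c)=\frac{4+c\theta}{8},\qquad \mathbb E\big[r_3\mathbf 1\{\omega_2=c\}\big]=\mathbb E\big[V(\omega_3)\mathbf 1\{\omega_2=c\}\big]=\frac{4c+\theta}{16}.$$

Both methods therefore value $\omega_2=c$ at $c/2$, and both value the first action at $a/8$. Hence $\Lambda=0$.

Yet the distribution of $\omega_3$ does not depend on $a$, while the expected final reward does. No function of the last observation and action predicts that reward correctly, even on average, under both choices of $a$. In the terminology of Jiang et al. (2017), there is no *valid* value function on the observations.

### 3.1 Comparison with Realizability

The example shows that zero discrepancy does not make the true values representable. The converse implication does hold. Let $U^\pi_t$ be the expectation of $g_t$ under $\pi$ given the entire history through $a_t$.

**Proposition 1.** *Suppose that for each policy $\pi$ there is a function $f$ with $\mathbb E_\pi|U_t^\pi-f(x_t)|\le e$ for all $t$. Then $\Lambda\le2He$.*

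The proof is in Appendix B. Thus $\Lambda=0$ is strictly weaker than the Markov property, bisimulation, or $Q^\pi$-irrelevance (Li et al., 2006).

### 3.2 What does a zero discrepancy certify?

Let $\mu\circ_t\pi$ be the policy that follows $\mu$ through step $t$ and $\pi$ afterwards. For full-support $\mu$ and reachable $x\in X_t$, define

$$q_\mu^\pi(x)=\mathbb E_{\mu\circ_t\pi}[g_t\mid x_t=x].$$

This is the true value of handing control to $\pi$ after $\mu$ has arrived at $x$.

**Theorem 1.** *We have $\Lambda=0$ if and only if, for every full-support $\mu$ and every $\pi$, the function $q_\mu^\pi$ is the action-value function of $\pi$ in $M_\mu$. In every environment, all such $\mu$ and $\pi$ satisfy*

$$|J(\pi)-J_\mu(\pi)|\le2H\Lambda_\infty .$$

*Proof sketch:* At step $t$, the Bellman residual of $q^\pi_\mu$ in $M_\mu$ equals the Bellman residual of the Monte Carlo values of $\mu\circ_t\pi$. That policy is memoryless, so its residual is controlled by the discrepancy. Summing over steps gives the bound. The full proof is in Appendix C.

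When $\Lambda=0$, the models $M_\mu$ may have different transitions and rewards, but they all assign the correct return to every policy. Solving any one of them gives an optimal memoryless policy.

## 4 Policy Learning with the λ-Discrepancy

Theorem 1 concerns exact models. A uniformly random policy may visit important observations with exponentially small probability, so its effective MDP cannot be estimated efficiently. For the same reason, a small $\Lambda$ says little about $\Lambda_\infty$. To go further, the agent must explore.

### 4.1 Exploration under Partial Observability

The usual approach is to pool data from several policies that together visit everything. Here that can fail, even with unlimited data.

Let $H=3$ and $\mathcal A=\{0,1\}$. The first two observations are blank, $r_1=0$, and $r_2=-a_2/8$. At step 3 a fair coin is tossed. On heads, the environment shows $a_1$ and pays $a_2/2$. On tails, it shows a blank and pays $-a_2/2$.

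Under any policy, $\omega_3$ is independent of $a_2$. Both TD and Monte Carlo value the second action at $-a_2/8$ and the first at $-\mathbb E[a_2]/8$, so $\Lambda=0$. Now pool equal amounts of data with $a_1=a_2=0$ and with $a_1=a_2=1$, taking $a_3$ uniform. Every pair is covered. The fitted model nevertheless prefers $a_2=1$ by $1/4-1/8$, although that action is worse.

We therefore fit each model to the data of a single memoryless policy $\mu$. To control its errors, we would like $\mu$ to visit everything that can be reached in its own model $M_\mu$. This requirement is circular: when we change $\mu$ to explore $M_\mu$, the model changes too.

### 4.2 The Algorithm

Our algorithm breaks the circle by maintaining a set $F$ of *frozen* observations. Once an observation is frozen, its action distribution never changes again.

> **Algorithm 1: Cover and Freeze**
>
> Set $F=\emptyset$ and let $\mu_1$ be uniform. For $k=1,\dots,H$:
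>
> 1. **Fit.** Run $\mu_k$ for $n$ fresh episodes. Form the MDP $M_k$ from their empirical frequencies and mean rewards. Give unvisited pairs zero reward and uniform transitions to the next layer. Write $d^k_\pi$ for visitation probabilities in $M_k$. Let $\Pi$ denote the policies that agree with $\mu_k$ on the current set $F$.
>
> 2. **Freeze.** For $t=1,\dots,k$ in order, and each $\omega\in\Omega_t\setminus F$, add $\omega$ to $F$ if some action $a$ satisfies
> $$\max_{\pi\in\Pi}d^k_\pi(\omega,a)>2N\,d^k_{\mu_k}(\omega,a).$$
>
> 3. **Cover.** For each of the $N$ pairs $x$, find $\pi_x\in\Pi$ maximizing $d_\pi^k(x)$. Put $\bar d=\frac1N\sum_x d^k_{\pi_x}$ and set $\mu_{k+1}(a\mid\omega)=\bar d(\omega,a)/\bar d(\omega)$. Where $\bar d(\omega)=0$, keep $\mu_k(\cdot\mid\omega)$.
>
> Output the MDP $\widehat M$ obtained from $M_H$ by making every action at each $\omega\in F$ behave as the mixture $\mu_H(\cdot\mid\omega)$.

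Every maximization is a dynamic program in a known MDP. The algorithm does not need to know $\Lambda$, and its exploration never uses the rewards.

**Theorem 2.** *Let $\kappa=60\,|\Omega|^3|\mathcal A|H^2$ and $\varepsilon,\delta\in(0,1)$. For a suitable $n$, Algorithm 1 uses*

$$O\!\left(\frac{|\Omega|^8|\mathcal A|^3H^6}{\varepsilon^2}\log\frac{2H}{\delta}\right)$$

*episodes and polynomially many arithmetic operations, and has the following guarantee in every environment. With probability at least $1-\delta$, the return $\widehat J$ in $\widehat M$ satisfies*

$$|J(\pi)-\widehat J(\pi)|\le\kappa\Lambda+\varepsilon\qquad\text{for all policies }\pi .$$

*In particular, an optimal policy $\hat\pi$ of $\widehat M$ has $J(\hat\pi)\ge J^*-2\kappa\Lambda-2\varepsilon$.*

*Proof sketch:* After round $k$, no remaining policy visits an unfrozen pair in the first $k$ steps of $M_k$ more than $2N$ times as often as $\mu_k$ does. Visitation ratios cannot compound through frozen observations, so they are at most $2NH$ at frozen pairs. This makes $M_k$ accurate for the returns produced by changing the first $k$ steps of a policy.

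It remains to show that freezing is harmless. Suppose $\omega$ is frozen in round $k$, and consider the effect on the return of changing the action at $\omega$. Both $M_{k-1}$ and $M_k$ predict this effect accurately, and each predicts it to be proportional to its own probability of reaching $\omega$. Because $\mu_k$ was built to cover $M_{k-1}$, the old model says that no route to $\omega$ can magnify the effect, relative to $\mu_k$, by more than some factor $c$. The freezing test says that in the new model some route magnifies it by $2c$. Both can be right only if the effect is nearly zero.

Each observation is frozen at most once, and the accuracy of a model does not depend on earlier freezing losses. The errors therefore add rather than multiply. The full proof is in Appendix D.

### 4.3 Choosing a Memory Function

Theorem 2 applies to any memory-augmented environment, so it gives a guarantee for representation selection.

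**Corollary 1.** *Take $L$ finite memory functions. Let $J_i^*$, $\Lambda_i$ and $\kappa_i$ refer to the environment augmented with the $i$-th one. There is an algorithm that, with probability at least $1-\delta$, returns a memory function and a policy with return at least*

$$\max_i\big(J_i^*-2\kappa_i\Lambda_i\big)-\varepsilon .$$

*Its episode and operation counts are polynomial in $L$, the numbers of memory states, $|\Omega|$, $|\mathcal A|$, $H$, $1/\varepsilon$ and $\log(1/\delta)$.*

*Proof.* Apply Theorem 2 to each candidate with accuracy $\varepsilon/4$ and failure probability $\delta/(2L)$. Estimate each resulting policy's return from rollouts, with the same accuracy and failure probability. Keep the policy with the largest estimate. ∎

None of the candidates needs to be Markovian. Discounted problems are covered by adding a clock to the memory (Appendix D.5).

## 5 Which conditions can be relaxed?

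Allen et al. define a discrepancy for any two distinct values of λ, and their theorems treat all pairs alike. Their experiments favored well-separated values. For learnability, the choice is forced.

**Theorem 3.** *Fix $0\le\lambda_1<\lambda_2\le1$, and consider the finite POMDPs in which $Q^{\lambda_1}_\pi=Q^{\lambda_2}_\pi$ for all policies. There is a learner that finds an $\varepsilon$-optimal policy in each of them, with probability at least $1/2$, from $\mathrm{poly}(|\Omega|,|\mathcal A|,H,1/\varepsilon)$ episodes if and only if $(\lambda_1,\lambda_2)=(0,1)$.*

*Proof sketch:* Sufficiency is Theorem 2. For every other pair we hide a combination lock. If $\lambda_2<1$, we spread its payoff over three steps so that both TD weightings cancel it. If $0<\lambda_1<\lambda_2=1$, we reveal one earlier action at the end and weight the payoff to restore exactly the credit that TD($\lambda_1$) would lose. The full proof is in Appendix E.

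Two other features of Theorem 2 are also needed.

**Theorem 4.**

*(a) For every $\ell\ge2$ there is a family of discounted POMDPs with one observation, $2\ell^2$ actions, rewards in $[-1,1]$ and $\gamma=\ell/(\ell+1)$, in which $Q^0_\pi=Q^1_\pi$ for every stationary policy. Finding a stationary policy within $1/(12\ell)$ of the best requires $\Omega(2^\ell)$ episodes.*

*(b) No learner using polynomially many episodes achieves the guarantee of Theorem 2 with $\kappa$ replaced by $|\Omega|^{c}\,\mathrm{poly}(|\mathcal A|,H)$, for any fixed $c<1/2$.*

*Proof sketch:* For (a), we reshape the reward of a lock so that it pays for the current action's effect on the return immediately. For (b), we let the agent observe a random fingerprint of its past actions. The fingerprint makes the discrepancy small but reveals nothing about the key. The full proof is in Appendix F.

Part (a) uses the stationary discounted definition of Allen et al. It shows that the agreement test is much stronger when it is applied with a clock.

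## 6 Related Work

The closest work is Allen et al. (2024). They show that a zero discrepancy gives an equivalent MDP when it comes from equality of the TD and Monte Carlo transition operators. They identify cancellation through rewards and state weights as a remaining case. Theorems 1 and 2 include that case for time-stamped observations. Effective MDPs and their connection to TD learning go back to Singh et al. (1994). The conclusion of Theorem 1 is a form of value equivalence (Grimm et al., 2020).

Efficient learning with aggregated states is known when the optimal action values are nearly constant on each aggregate (Dong et al., 2019), or when rewards and transitions are (Agarwal et al., 2020). The Bellman rank framework competes with policies that have a valid value function (Jiang et al., 2017). The observations of the Coincidence environment meet none of these conditions. Maillard et al. (2011) select among representations of which at least one is Markovian. Golowich et al. (2022) also alternate between fitting an MDP to a POMDP and exploring it, under the assumption that observations are informative about the hidden state. We know of no earlier exploration guarantee that assumes only agreement between TD and Monte Carlo values.

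Two ideas in our analysis have clear precedents. Jia et al. (2024) show that offline evaluation under realizability is governed by coverage in the aggregated model, which can be exponentially worse than coverage in the environment. That is the kind of coverage we must obtain. Weisz et al. (2023) learn to skip states where actions barely matter, assuming linear $Q^\pi$-realizability. Freezing serves a similar purpose, but we identify the observations to freeze by comparing two models and assume no realizability.

We also use standard tools: reward-free policy covers (Jin et al., 2020), the conversion of a mixture to a Markov policy (Derman and Strauch, 1966), and the performance difference identity (Kakade and Langford, 2002). Our lower bounds build on combination locks, as in Krishnamurthy et al. (2016). The reward in Theorem 4(a) follows Savage's (1971) representation of scoring rules, and Theorem 4(b) parallels the amplification of misspecification found by Du et al. (2020).

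## 7 Conclusion

A small λ-discrepancy is enough for efficient reinforcement learning. If TD(0) and Monte Carlo values nearly agree for all policies on a finite, time-stamped representation, an agent can learn the return of every policy on that representation, whatever the hidden process. No other pair of λ values gives this guarantee. Representation learning can therefore aim at agreement between these two value functions, a strictly weaker target than recovering a Markovian state.

## A Limitations

Our benchmark is the best policy on the given representation. Further memory can still help when $\Lambda=0$, as the Parity Check environment of Allen et al. shows.

The hypothesis concerns all policies. We do not prove that gradient training of a recurrent network achieves it, and it cannot in general be verified from few episodes, since an unopened lock looks like an environment with no reward. Our result also does not subsume guarantees that constrain only the optimal value function.

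The polynomials in Theorem 2 are large. The best exponent of $|\Omega|$ in $\kappa$ lies between $1/2$ and $3$, and we leave it open.

## B Proof of Proposition 1 (Realizability)

Fix a full-support $\pi$ and its function $f$, and drop $\pi$ from the notation. Since $Q^1(x_t)=\mathbb E[U_t\mid x_t]$, Jensen's inequality gives $\mathbb E|Q^1(x_t)-f(x_t)|\le e$.

The Bellman equation for $Q^0$ gives

$$(Q^0-f)(x_t)=\mathbb E\big[(Q^0-f)(x_{t+1})\mid x_t\big]+\mathbb E\big[r_t+f(x_{t+1})-f(x_t)\mid x_t\big].$$

We have $\mathbb E[r_t+U_{t+1}-U_t\mid x_t]=0$. So the last term has mean absolute value at most $2e$, and at most $e$ when $t=H$. Backward induction gives $\mathbb E|(Q^0-f)(x_t)|\le(2H-1)e$. Adding the two bounds proves the claim. ∎

## C Proof of Theorem 1 (Value Equivalence)

Fix a full-support $\mu$. On unreachable pairs, set $q^\pi_\mu=R_\mu=0$ and choose $T_\mu$ arbitrarily. Then $|q^\pi_\mu|\le1$. On $X_t$, the function $q^\pi_\mu$ is a polynomial in the probabilities that $\pi$ uses after step $t$, and does not depend on the rest of $\pi$. Define its Bellman residual by

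$$b^\pi_\mu(x)=q^\pi_\mu(x)-R_\mu(x)-\sum_{\omega',a'}T_\mu(\omega'\mid x)\,\pi(a'\mid\omega')\,q^\pi_\mu(\omega',a'). \tag{2}$$

The sum is empty at step $H$.

**Lemma 1.** *For every $\pi$ and $t$,*

$$\sum_{x\in X_t}d_\mu(x)|b^\pi_\mu(x)|\le2\Lambda .$$

*Also $|b^\pi_\mu(x)|\le2\Lambda_\infty$ at every reachable $x$.*

*Proof.* By continuity we may assume that $\pi$ has full support. Let $\nu=\mu\circ_t\pi$. On $X_t$, the quantities $d_\nu,T_\nu,R_\nu$ equal those of $\mu$, and $Q^1_\nu=q^\pi_\mu$ by definition.

We also have $Q_\nu^1=q_\mu^\pi$ on $X_{t+1}$. Indeed, $\nu$ and $\mu\circ_{t+1}\pi$ differ only in the probability of $a_{t+1}$ given $\omega_{t+1}$. That factor cancels when we condition on $x_{t+1}$.

Put $D=Q^1_\nu-Q^0_\nu$. Subtracting the Bellman equation for $Q^0_\nu$ from (2) gives, for reachable $x\in X_t$,

$$b_\mu^\pi(x)=D(x)-\mathbb E_\nu[D(x_{t+1})\mid x_t=x].$$

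Both bounds follow from Definition 1 applied to $\nu$. ∎

*Proof of Theorem 1.* If $\Lambda=0$, Lemma 1 shows that $b^\pi_\mu$ vanishes on reachable pairs. The model $M_\mu$ never leaves those pairs, so $q^\pi_\mu$ is the action-value function of $\pi$ in $M_\mu$. Conversely, that statement with $\pi=\mu$ says $Q_\mu^1=Q^0_\mu$.

For the bound, condition on the first pair:

$$J(\pi)=\sum_{(\omega,a)\in X_1}p(\omega)\,\pi(a\mid\omega)\,q^\pi_\mu(\omega,a). \tag{3}$$

Unrolling (2) shows that $J(\pi)-J_\mu(\pi)$ is the expectation of $\sum_tb^\pi_\mu(x_t)$ when $\pi$ is run in $M_\mu$. Its absolute value is at most $2H\Lambda_\infty$. ∎

## D Proof of Theorem 2 (Learning)

Throughout, set

$$\xi=\frac{\varepsilon}{3\kappa},\qquad E=4NH^2(\Lambda+3\xi).$$

### D.1 Estimating a Model

Let $\widetilde M=(\tilde p,\widetilde T,\widetilde R)$ be the empirical model built from $n$ episodes of a full-support policy $\mu$. Put

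$$e(x)=|\widetilde R(x)-R_\mu(x)|+\|\widetilde T(\cdot\mid x)-T_\mu(\cdot\mid x)\|_1,$$

omitting the transition term at step $H$. Call the model *accurate* if

$$\|\tilde p-p\|_1+\sum_xd_\mu(x)e(x)\le\xi. \tag{4}$$

**Lemma 2.** *For some $n=O\big(N|\Omega|H\xi^{-2}\log(2H/\delta)\big)$, the model is accurate with probability at least $1-\delta/H$.*

*Proof.* Associate with each episode the vector whose entries are

$$\mathbf 1\{\omega_1=\omega\},\qquad \mathbf 1\{x_t=x\},\qquad \mathbf 1\{x_t=x,\ \omega_{t+1}=\omega'\},\qquad r_t\mathbf 1\{x_t=x\}.$$

It has at most $4N|\Omega|$ entries. Its $\ell_1$ norm and its squared $\ell_2$ norm are both at most $3H$. Let $Z$ be the $\ell_1$ distance between its sample mean and its expectation.

By Cauchy–Schwarz, $\mathbb EZ\le\sqrt{12N|\Omega|H/n}$. Changing one episode changes $Z$ by at most $6H/n$. McDiarmid's inequality therefore gives

$$Z\le\sqrt{12N|\Omega|H/n}+6H\sqrt{\log(H/\delta)/(2n)}$$

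with probability at least $1-\delta/H$. Since $H\le|\Omega|$, the stated $n$ makes this at most $\xi/2$.

Let $f(x)$ be the empirical frequency of $x$. Then

$$d_\mu(\widetilde R-R_\mu)=(d_\mu-f)\widetilde R+(f\widetilde R-d_\mu R_\mu),$$

and the same identity holds for transitions. The products $f\widetilde R$ and $f\widetilde T$ are sample means of the entries above, including when $f(x)=0$. Hence the left side of (4) is at most $2Z$. ∎

### D.2 What One Model Predicts

Write $\tilde d_\pi$ for visitation probabilities in $\widetilde M$, and $X_{<t}$ for the pairs before step $t$. For $1\le t\le H+1$, define

$$\widetilde J_t(\pi)=\sum_{x\in X_{<t}}\tilde d_\pi(x)\widetilde R(x)+\sum_{x\in X_t}\tilde d_\pi(x)\,q^\pi_\mu(x),$$

where $X_{H+1}=\emptyset$. This quantity uses the model before step $t$ and true values from then on. In particular, $\widetilde J_{H+1}(\pi)$ is the return of $\pi$ in $\widetilde M$.

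Call $\pi$ *covered before $t$* if $\tilde d_\pi(x)\le2NH\,\tilde d_\mu(x)$ for all $x\in X_{<t}$. This property depends only on the first $t-1$ steps of $\pi$.

**Lemma 3.** *If $\widetilde M$ is accurate and $\pi$ is covered before $t$, then $|J(\pi)-\widetilde J_t(\pi)|\le E$.*

*Proof.* Let $\eta_s=\sum_{x\in X_s}|\tilde d_\mu(x)-d_\mu(x)|$. The true probabilities $d_\mu$ evolve according to $T_\mu$. Therefore

$$\eta_1=\|\tilde p-p\|_1,\qquad \eta_{s+1}\le\eta_s+\sum_{x\in X_s}d_\mu(x)e(x),$$

and (4) gives $\eta_s\le\xi$ for every $s$.

Let $\tilde b$ be the residual (2) with $\widetilde T,\widetilde R$ in place of $T_\mu,R_\mu$. Then $|\tilde b|\le3$ and $|\tilde b-b^\pi_\mu|\le e$. By Lemma 1,

$$\sum_{x\in X_s}\tilde d_\mu(x)|\tilde b(x)|\le3\xi+\sum_{x\in X_s}d_\mu(x)\big(|b_\mu^\pi(x)|+e(x)\big)\le2\Lambda+4\xi .$$

By (3), $|J(\pi)-\widetilde J_1(\pi)|\le\xi$. Directly from the definitions,

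$$\widetilde J_s(\pi)-\widetilde J_{s+1}(\pi)=\sum_{x\in X_s}\tilde d_\pi(x)\tilde b(x).$$

Summing over $s<t$ and using coverage gives

$$|J(\pi)-\widetilde J_t(\pi)|\le\xi+H\cdot2NH(2\Lambda+4\xi)\le E.\qquad∎$$

### D.3 Invariants of the Algorithm

Let $\Pi_k$ be the set $\Pi$ at the end of round $k$.

**Lemma 4.** *The policy $\mu_{k+1}$ has full support and belongs to $\Pi_k$. Moreover,*

$$d^k_\pi(x)\le N\,d^k_{\mu_{k+1}}(x)\qquad\text{for all }\pi\in\Pi_k\text{ and all }x. \tag{5}$$

*Proof.* The flow equations of $M_k$ are linear, so $\bar d$ satisfies them. Induction on the step then gives $d^k_{\mu_{k+1}}=\bar d$. This proves (5), because $\bar d(x)\ge d^k_{\pi_x}(x)/N$.

All the $\pi_x$ agree with $\mu_k$ on $F$, so $\mu_{k+1}$ does too. Thus $\mu_{k+1}\in\Pi_k$.

At frozen observations, and wherever $\bar d(\omega)=0$, full support is inherited from $\mu_k$. Any other $\omega$ is unfrozen and is reached in $M_k$ by some policy in $\Pi_k$. We can change that policy to take any chosen action $a$ at $\omega$, so (5) gives $\bar d(\omega,a)>0$. ∎

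In particular, frozen action distributions never change. The set $\Pi$ only shrinks during the run, and it contains $\mu_k$ throughout round $k$.

**Lemma 5.** *Once the Freeze step of round $k$ has processed all observations before step $t$, every $\pi\in\Pi$ is covered before $t$ in $M_k$.*

*Proof.* Write $d=d^k$ and $\mu=\mu_k$. Every unfrozen observation before step $t$ passed its test, and $\Pi$ has only shrunk since then. So its pairs satisfy $d_\pi(x)\le2Nd_\mu(x)$.

Let $z\in\Omega_s$ be frozen, with $s<t$. Let $P(z\mid\omega,a)$ be the probability of reaching $z$ in $M_k$ by following $\mu$ from the earlier pair $(\omega,a)$. Telescoping over the policies $\pi\circ_u\mu$, for $u=0,\dots,s-1$, gives

$$d_\pi(z)-d_\mu(z)=\sum_{u<s}\ \sum_{(\omega,a)\in X_u}d_\pi(\omega)\big(\pi(a\mid\omega)-\mu(a\mid\omega)\big)P(z\mid\omega,a).$$

Terms with frozen $\omega$ vanish. Every other term is at most

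$$d_\pi(\omega,a)P(z\mid\omega,a)\le2N\,d_\mu(\omega,a)P(z\mid\omega,a).$$

For each $u<s$ we have $\sum_{x\in X_u}d_\mu(x)P(z\mid x)=d_\mu(z)$. Hence

$$d_\pi(z)\le\big(1+2N(s-1)\big)d_\mu(z)\le2NH\,d_\mu(z).$$

Since $\pi$ and $\mu$ agree at $z$, the same bound holds for each pair $(z,a)$. ∎

### D.4 The Cost of Freezing

Each round uses fresh episodes of a full-support policy. By Lemma 2 and a union bound, all $H$ models are accurate with probability at least $1-\delta$. We work on this event.

**Lemma 6.** *Suppose $\omega$ is frozen in round $k$, and let $\Pi$ be the policy set just before this happens. Take $\pi\in\Pi$, and let $\pi'$ be $\pi$ with its distribution at $\omega$ replaced by $\mu_k(\cdot\mid\omega)$. Then*

$$|J(\pi)-J(\pi')|\le14|\Omega|E.$$

*Proof.* Round 1 examines only $\Omega_1$, where $d^1_\pi\le|\mathcal A|\,d^1_{\mu_1}$ for every policy. Nothing is frozen in that round, so $k\ge2$. Let $\omega\in\Omega_t$, where $t\le k$. For $\sigma\in\Pi$, define

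$$\Delta(\sigma)=J(\sigma\circ_{t-1}\pi)-J(\sigma\circ_{t-1}\pi').$$

We must bound $\Delta(\pi)$.

*Both models predict $\Delta$.* By Lemma 5, every $\sigma\in\Pi$ is covered before $t$ in $M_k$. It is also covered before $t$ in $M_{k-1}$, because $\Pi\subseteq\Pi_{k-1}$ and round $k-1$ processed all steps up to $k-1\ge t-1$. So Lemma 3 applies in both models to both policies in the definition of $\Delta(\sigma)$.

These two policies differ only at $\omega$, and both follow $\pi$ after step $t$. For $j\in\{k-1,k\}$, their values of $\widetilde J_t$ in $M_j$ therefore differ by $d^j_\sigma(\omega)\alpha_j$, where

$$\alpha_j=\sum_a\big(\pi(a\mid\omega)-\pi'(a\mid\omega)\big)\,q^\pi_{\mu_j}(\omega,a).$$

The number $\alpha_j$ does not depend on $\sigma$. Thus

$$\big|\Delta(\sigma)-d^j_\sigma(\omega)\,\alpha_j\big|\le2E\qquad\text{for all }\sigma\in\Pi,\ j\in\{k-1,k\}. \tag{6}$$

Let $a_0$ minimize $\mu_k(a\mid\omega)$. Put $c=N\mu_k(a_0\mid\omega)$ and $D=|\Delta(\mu_k)|$. Note that $c\le N/|\mathcal A|=|\Omega|$.

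*The old model gives an upper bound.* Take any $\sigma\in\Pi$ and change it to play $a_0$ at $\omega$. The result lies in $\Pi_{k-1}$, because $\omega$ was not frozen in that round or earlier. So (5) gives $d^{k-1}_\sigma(\omega)\le c\,d^{k-1}_{\mu_k}(\omega)$. Applying (6) to $\sigma$ and to $\mu_k$ yields

$$|\Delta(\sigma)|\le c(D+2E)+2E\qquad\text{for all }\sigma\in\Pi. \tag{7}$$

*The new model gives a lower bound.* The freezing test provides $\sigma_0\in\Pi$ and an action $a$ with

$$d^k_{\sigma_0}(\omega)\ge d^k_{\sigma_0}(\omega,a)>2N\mu_k(a\mid\omega)\,d^k_{\mu_k}(\omega)\ge2c\,d^k_{\mu_k}(\omega).$$

Applying (6) to $\sigma_0$ and to $\mu_k$ yields

$$|\Delta(\sigma_0)|\ge2c(D-2E)-2E. \tag{8}$$

Comparing (7) and (8) gives $cD\le6cE+4E$. Substituting this into (7) with $\sigma=\pi$ gives

$$|\Delta(\pi)|\le8cE+6E\le14|\Omega|E.\qquad∎$$

*Proof of Theorem 2.* Take any policy $\pi$. Overwrite its action distributions at the frozen observations, one at a time, in the order in which they were frozen. Before each change, the current policy belongs to the set $\Pi$ of that moment, so Lemma 6 applies. There are at most $|\Omega|$ changes. The final policy $\pi^F\in\Pi_H$ therefore satisfies

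$$|J(\pi)-J(\pi^F)|\le14|\Omega|^2E.$$

By Lemma 5, $\pi^F$ is covered before $H+1$ in $M_H$. Its return in $M_H$ equals $\widehat J(\pi)$, by the construction of $\widehat M$. Lemma 3 gives $|J(\pi^F)-\widehat J(\pi)|\le E$. Altogether,

$$|J(\pi)-\widehat J(\pi)|\le15|\Omega|^2E=\kappa(\Lambda+3\xi)=\kappa\Lambda+\varepsilon .$$

Applying this to $\hat\pi$ and to an optimal policy gives the last claim of the theorem.

The algorithm uses $Hn$ episodes, which is the stated bound by Lemma 2. Besides averaging the data, it solves $O(NH)$ dynamic programs of $O(N|\Omega|)$ operations each. ∎

### D.5 Discounted Problems

Take a discounted POMDP with rewards in $[-1,1]$, and add a clock that counts up to $H+1$ and then stays there. Let $\Lambda_\gamma$ be the supremum over policies of its $(0,1)$-discrepancy in the norm of Allen et al. (2024): the root mean square under normalized discounted visitation.

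Form an episodic environment by stopping after $H$ steps and paying $(1-\gamma)\gamma^{t-1}r_t$. Its effective transitions before step $H$ are those of the clocked POMDP. For $\lambda\in\{0,1\}$, its values at step $t$ differ by at most $\gamma^H$ from $(1-\gamma)\gamma^{t-1}$ times the discounted values. The factor $(1-\gamma)\gamma^{t-1}$ is also the discounted visitation weight of step $t$. By Cauchy–Schwarz,

$$\Lambda\le\Lambda_\gamma+2\gamma^H .$$

Normalized returns differ by at most $\gamma^H$. Theorem 2 therefore applies with $\Lambda_\gamma$ in place of $\Lambda$, once $H$ exceeds $1/(1-\gamma)$ by a logarithmic factor that makes $\kappa\gamma^H$ of order $\varepsilon$.

## E Proof of Theorem 3 (Choice of λ)

All our lower bounds use the following standard argument. The learner may use the whole history while collecting data.

**Lemma 7.** *Consider a family of environments indexed by a random key. Each key determines a set of winning action sequences. Suppose that:*

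- *the observation process does not depend on the key;*
- *all rewards in an episode are zero unless its action sequence wins;*
- *each fixed sequence wins with probability at most $\rho$ over the key.*

*Suppose a learner outputs, with probability at least $1/2$, a policy that wins with probability at least $1/4$. Then it needs at least $1/(8\rho)-1$ episodes.*

*Proof.* Suppose it uses $m$ episodes. Add one more, played by its output policy. That episode wins with probability at least $1/8$. Until the first win, the interaction coincides with a run in which all rewards are zero, and that run is independent of the key. So the probability of any win is at most $(m+1)\rho$. ∎

In both constructions below, the key $y$ is uniform in $\mathcal A^\ell$, and $W=\mathbf 1\{(a_1,\dots,a_\ell)=y\}$ indicates a win. The first $\ell$ observations show only the time, so under any policy the first $\ell$ actions are independent. The hidden state records those actions.

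Write $\partial_{t,a}Y=\mathbb E[Y\mid a_t=a]-\mathbb E[Y]$. Expanding (1) gives

$$g^\lambda_t=\sum_{u\ge t}\lambda^{u-t}r_u+(1-\lambda)\sum_{u>t}\lambda^{u-t-1}V^\lambda(\omega_u).$$

Backward induction gives $\mathbb E[g_t^\lambda]=\mathbb E[g_t]$. So at a step whose observation shows only the time,

$$Q^\lambda(\omega_t,a)=\mathbb E[g_t]+\partial_{t,a}\,g^\lambda_t. \tag{9}$$

**Case 1: $\lambda_2<1$.** Let $|\mathcal A|=2$ and $H=\ell+3$, and let every observation show only the time. Define

$$C(z)=\tfrac14(z-\lambda_1)(z-\lambda_2)=c_0+c_1z+c_2z^2 .$$

Pay $r_{\ell+1+j}=c_jW$ for $j=0,1,2$, and nothing else. Then $\sum_j|c_j|\le1$.

For $t\le\ell$,

$$\partial_{t,a}\,g_t^\lambda=\lambda^{\ell+1-t}C(\lambda)\,\partial_{t,a}W,$$

which vanishes at both $\lambda_1$ and $\lambda_2$. For $t>\ell$, we have $\partial_{t,a}\,g_t^\lambda=0$ for every λ. By (9), the two value functions agree.

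The return is $C(1)\Pr(W=1)$, and $C(1)>0$. By Lemma 7, reaching the constant accuracy $\varepsilon=C(1)/2$ takes $\Omega(2^\ell)$ episodes.

**Case 2: $\lambda_1=\lambda\in(0,1)$ and $\lambda_2=1$.** Let $H=\ell+1$. Define

$$w_t=\frac{\lambda^{-(\ell-t)}-\lambda}{1-\lambda}\quad(1\le t\le\ell),\qquad w_0=1-\sum_{t=1}^{\ell}w_t,\qquad \eta=\frac{\lambda^\ell}{\ell^2(\ell+1)} .$$

At step $H$, draw $i$ uniformly from $\{0,\dots,\ell\}$. Show $(i,a_i)$ if $i\ge1$, and a blank if $i=0$. The only reward is

$$r_H=\eta(\ell+1)w_iW .$$

For $t\ge1$ we have $w_t=\lambda^{-(\ell-t)}(1+\lambda+\dots+\lambda^{\ell-t})$, so $1\le w_t\le\ell\lambda^{-\ell}$. Hence $|w_0|\le\ell^2\lambda^{-\ell}$ and $|r_H|\le1$.

At step $H$, all TD(λ) values coincide, and $V(i,a)=\eta(\ell+1)w_i\,\mathbb E[W\mid a_i=a]$. Now let $t\le\ell$. The weights sum to one and the actions are independent, so

$$\partial_{t,a}\,r_H=\eta\,\partial_{t,a}W,\qquad \partial_{t,a}V(\omega_H)=\eta\,w_t\,\partial_{t,a}W .$$

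By the choice of $w_t$,

$$\partial_{t,a}\,g_t^\lambda=\lambda^{\ell-t}\big(\lambda+(1-\lambda)w_t\big)\,\eta\,\partial_{t,a}W=\eta\,\partial_{t,a}W=\partial_{t,a}\,g^1_t .$$

Thus $Q^\lambda=Q^1$ for every policy.

The return is $\eta\Pr(W=1)$. Take $|\mathcal A|=2^\ell$ and $\varepsilon=\eta/2$. Then $|\Omega|$, $|\mathcal A|$, $H$ and $1/\varepsilon$ are all $2^{O(\ell)}$, while Lemma 7 requires $\Omega(2^{\ell^2})$ episodes. This exceeds every polynomial.

The two cases cover all pairs other than $(0,1)$, and Theorem 2 covers that pair. ∎

## F Proof of Theorem 4 (Time Stamps and Amplification)

### F.1 Stationary Policies

The key is a uniformly random set $Y$ containing $\ell^2$ of the $2\ell^2$ actions. Let $\phi$ be the symmetric function of $\ell$ actions that equals 1 if they are distinct and all lie in $Y$, and equals 0 otherwise. The observation never changes. The only reward comes at step $\ell+1$:

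$$r=\phi(a_2,\dots,a_{\ell+1})-\frac{\ell-1}{\ell}\,\phi(a_1,\dots,a_\ell).$$

Under a stationary policy, the actions are independent and identically distributed. Let $\psi=\mathbb E[\phi]$, and let $\psi_a$ be the same expectation with one argument fixed to $a$. Then $\mathbb E[r]=\psi/\ell$, and

$$\sum_{t=1}^{\ell}\mathbb E[r\mid a_t=a]=\big(\psi+(\ell-1)\psi_a\big)-(\ell-1)\psi_a=\psi .$$

In the discounted definition of Allen et al., step $t$ has weight $(1-\gamma)\gamma^{t-1}$. The effective MDP has one state and reward $R(a)=(1-\gamma)\gamma^\ell\,\mathbb E[r\mid a_{\ell+1}=a]$. Therefore

$$Q^0(a)=R(a)+\frac{\gamma}{1-\gamma}\sum_{a'}\pi(a')R(a')=R(a)+\frac{\gamma}{\ell}\,\gamma^\ell\psi,$$

$$Q^1(a)=\sum_{t=1}^{\ell+1}(1-\gamma)\gamma^{t-1}\gamma^{\ell+1-t}\,\mathbb E[r\mid a_t=a]=R(a)+(1-\gamma)\gamma^\ell\psi .$$

These are equal because $\gamma/\ell=1-\gamma$.

The return is $\gamma^\ell\psi/\ell$, and $\gamma^\ell>1/3$. The uniform policy on $Y$ has $\psi\ge1-\binom\ell2/\ell^2\ge1/2$. So any stationary policy within $1/(12\ell)$ of the best has $\psi\ge1/4$.

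Call a sequence winning if either occurrence of $\phi$ in $r$ equals 1. A fixed sequence wins with probability at most $2\cdot2^{-\ell}$ over $Y$. Lemma 7 proves (a). ∎

### F.2 Fingerprints

Let $\mathcal A=\{0,1\}$, and let $P$ be a prime. The key $y$ is uniform in $\{0,1\}^H$, and the only reward is $r_H=\mathbf 1\{(a_1,\dots,a_H)=y\}$. At step $t$, the environment draws a fresh uniform $u_t\in\mathbb F_P$ and shows

$$\omega_t=\Big(t,\ u_t,\ \sum_{s<t}a_su_t^{\,s-1}\Big).$$

Thus $|\Omega|=HP^2$. Call an observation *matching* if its last entry equals $\sum_{s<t}y_su_t^{\,s-1}$. If the earlier actions agree with $y$, the observation always matches. Otherwise it matches with probability at most $H/P$, since $u_t$ must be a root of a non-zero polynomial of degree less than $H$.

Fix a policy. Let $c_t$ be its probability of winning once the first $t$ actions are correct. This number does not depend on past observations, because the policy is memoryless and the later $u_s$ are fresh. For $(\omega,a)\in X_t$, put

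$$f(\omega,a)=c_t\,\mathbf 1\{\omega\text{ is matching and }a=y_t\}.$$

Then $U_t^\pi=f(x_t)$ unless a wrong prefix produces a matching observation. So $\mathbb E|U_t^\pi-f(x_t)|\le H/P$, and Proposition 1 gives

$$\Lambda\le\frac{2H^2}{P}=\frac{2H^{5/2}}{\sqrt{|\Omega|}} .$$

Suppose the guarantee held with $\kappa'=|\Omega|^c\,\mathrm{poly}(|\mathcal A|,H)$ for some $c<1/2$. Choose a prime $P$ between $H^b$ and $2H^b$, where the integer constant $b$ is large enough that $\kappa'\Lambda\le1/8$ for all large $H$. With $\varepsilon=1/8$ and $\delta=1/2$, the learner would find a policy of return at least $1/2$ from $\mathrm{poly}(H)$ episodes. The observations do not depend on $y$, so Lemma 7 requires $\Omega(2^H)$ episodes. This contradiction proves (b). ∎
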